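# How Near Is Near? Learning Around the Optimal Point of Deep Teacher-Student Networks with Odd Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of learning near an optimum replace the loss by the quadratic form of its Hessian. We justify this for deep networks, on a region whose radius shrinks only polylogarithmically with the width. We consider matching teacher and student networks of any fixed depth, with no biases, Gaussian inputs, and input and hidden widths of order $N$. The activation is odd, analytic and non-degenerate, such as the error function or $\tanh$. The teacher has Gaussian hidden weights and a delocalized output layer. With probability tending to one, we determine the Hessian at the optimum in every direction up to logarithmic factors. It has full rank, and its smallest eigenvalue is the smallest squared output weight, up to a factor $O(\log N)$. The loss matches its quadratic approximation to small relative error whenever the hidden matrices are within $1/\operatorname{polylog}N$ of the teacher's in operator norm. Gradient flow recovers the teacher from Euclidean distance $1/\operatorname{polylog}N$, which is optimal up to the logarithms. With a spectral projection, it also does so after every weight receives Gaussian noise of relative size $1/\operatorname{polylog}N$. From such a start, and for output weights of equal magnitude, projected stochastic gradient descent recovers all weights to mean squared error $\tau$ from $O(N^2\log N\log(N/\tau))$ samples.

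## 1 Introduction

Much of what is understood about the last phase of training comes from the Hessian of the loss. Its small eigenvalues should set the speed of convergence, and its rank should count the parameters that matter. Couto, Mourão, Figueiredo and Ribeiro (2025) developed this picture for networks with one hidden layer. They derived the spectrum for linear networks and counted effective parameters for polynomial ones. For the error function, they observed numerically that the Hessian has full rank and that most eigenvalues approach zero as the network grows.

Their analysis rests on two assumptions:

1. The data are labelled by a random teacher with the same architecture as the student.
2. The student starts so close to the teacher that the loss is effectively quadratic.

The second assumption is delicate for wide networks. At width $N$, the smallest eigenvalue is $O(1/N)$. Even a cubic Taylor remainder with a width-independent constant would justify the approximation only up to distance $O(1/N)$, whereas the weight vector has length of order $\sqrt N$. For several hidden layers there is a prior difficulty: we know of no published lower bound on the smallest eigenvalue that is polynomial in the width.

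We keep the first assumption and ask:

- How small can the curvature at a deep random teacher be?
- How far from the teacher does the Hessian still describe the loss and the learning dynamics?

We answer both questions up to logarithmic factors, for bias-free networks of any fixed depth with comparable widths and activations such as the error function and $\tanh$. Depth creates no new flat directions, apart from constants and logarithms (Theorem 1). The quadratic approximation holds up to operator-norm distance $1/\operatorname{polylog}N$ (Theorem 2) and fails at distance $2+o(1)$. This yields recovery of all layers by gradient flow and by stochastic gradient descent, started near the teacher (Theorems 3 and 4).

**Related work.** For one hidden layer, Zhong et al. (2017) proved local strong convexity around the teacher and local linear convergence of gradient descent. Zhang et al. (2019) treated ReLU networks, and Zhou, Ge and Jin (2021) allowed overparameterized students. Our results are counterparts of these local guarantees for arbitrary depth. Convergence proofs based on the neural tangent kernel (Jacot et al., 2018; Du et al., 2019) do allow depth. They concern interpolation of fewer samples than there are parameters, and do not recover the weights.

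On the qualitative side, Fukumizu (1996) characterized when the Fisher information of a sigmoidal network with one hidden layer is non-singular. Fefferman (1994) proved that generic deep $\tanh$ networks are identifiable, using their complex singularities; see also Vlačić and Bölcskei (2021). Fiedler et al. (2023) recover the input gradients of the pre-activations of a deep network from its second derivatives. We also differentiate along these directions.

Pennington and Worah (2018) and Benigni and Paquette (2025) studied limiting spectra for one hidden layer. For deep networks, Karakida et al. (2019) computed the mean, variance and maximum of the Fisher eigenvalues, and Amari et al. (2019) gave entrywise estimates. Kühn and Rosenow (2026) attribute the small eigenvalues to symmetries of the linear network that the nonlinearity breaks. None of these bounds the smallest eigenvalue of a deep network from below.

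We borrow three further ideas. The near-linearity of wide layers is in the spirit of Liu, Zhu and Belkin (2020). Our nonlinear estimate is a form of the tangential cone condition of Hanke, Neubauer and Scherzer (1995). The stopping argument for stochastic gradients follows Tan and Vershynin (2019).

**Paper structure.** Section 1.1 fixes the model and Section 2 derives the Hessian. Sections 3, 4 and 5 state the results on the Hessian, the loss and the dynamics. Section 6 lists what remains open. The proofs are in Appendices A–E.

### 1.1 Teacher-Student Setup

A network with $L\ge1$ hidden layers has parameters $\theta=(W_1,\dots,W_L,a)$, where $W_l\in\mathbb R^{N_l\times N_{l-1}}$ and $a\in\mathbb R^{N_L}$. It computes
$$h^0=x,\qquad z^l=W_lh^{l-1},\qquad h^l=g(z^l),\qquad f_\theta(x)=a\cdot h^L .$$
The teacher has parameters $\theta^\star$. All layers of the student are trained on
$$\mathcal L(\theta)=\tfrac12\,\mathbb E_x\big(f_\theta(x)-f_{\theta^\star}(x)\big)^2,\qquad x\sim\mathcal N(0,I_{N_0}).$$

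The following assumptions hold throughout.

- **Architecture.** The depth $L$ and a constant $\kappa\ge1$ are fixed, $N/\kappa\le N_l\le\kappa N$ for $0\le l\le L$, and $N\to\infty$.
- **Activation.** The function $g$ is odd and extends holomorphically, with bounded derivative, to a strip around the real axis. It is *non-degenerate*: if $\xi$ is a number, $P$ is a polynomial and $\xi g+Pg'$ is a polynomial, then $\xi=0$ and $P=0$.
- **Teacher.** The entries of the $W_l^\star$ are independent $\mathcal N(0,1/N_{l-1})$ variables. The vector $a^\star$ is independent of them, has Euclidean norm in $[1/2,2]$, and satisfies
$$N^{-2}\le|a^\star_u|\le2\sqrt{\log N_L/N_L}\quad\text{for all }u.$$

Both $\operatorname{erf}(z/\sqrt2)$ and $\tanh z$ qualify. For either one, $\xi g+Pg'$ tends to $\pm\xi$ at $\pm\infty$. If it is a polynomial, it must therefore vanish, which forces $\xi=0$ and $P=0$.

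The conditions on $a^\star$ hold for weights $\pm N_L^{-1/2}$. They also hold, with probability tending to one, for the $\mathcal N(0,1/N_L)$ weights used by Couto et al.

**Notation used in the article.** We write $|\cdot|$ for the Euclidean norm of the entries of a vector, matrix or tensor, $|\cdot|_\infty$ for the largest absolute entry, and $\odot$ for the entrywise product. Norms $\|\cdot\|_{L^p}$ refer to the input $x$. A displacement of the parameters is $\Delta=(\Delta_1,\dots,\Delta_L,\alpha)$, and $\Delta_{l,u}$ is row $u$ of $\Delta_l$. We set
$$\|\Delta\|_{\rm op}=\max_{1\le l\le L}\|\Delta_l\|_{\rm op},$$
which ignores the output component $\alpha$. Positive constants $c,C$ depend only on $L,\kappa,g$ and may change from line to line.

All four theorems hold on a single event for the teacher, defined in Appendix A, whose probability tends to one.

## 2 Hessian and Learning Equations

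The backpropagated vectors are
$$b^L=a,\qquad \delta^l=g'(z^l)\odot b^l,\qquad b^{l-1}=W_l^T\delta^l. \tag{1}$$
In particular, $b^0=\nabla_xf_\theta$. A dot denotes a derivative with respect to the parameters. In the direction $\Delta$,
$$\dot h^0=0,\qquad\dot z^l=\Delta_lh^{l-1}+W_l\dot h^{l-1},\qquad\dot h^l=g'(z^l)\odot\dot z^l. \tag{2}$$
The resulting change of the output is the function
$$J_\theta\Delta=\alpha\cdot h^L+a\cdot\dot h^L=\alpha\cdot h^L+\sum_{l=1}^L\delta^l\cdot\Delta_lh^{l-1}. \tag{3}$$

Write $J=J_{\theta^\star}$. The residual vanishes at the teacher, so the Hessian $H$ of $\mathcal L$ at $\theta^\star$ is the Fisher information matrix:
$$Q(\Delta):=\Delta^TH\Delta=\|J\Delta\|_{L^2}^2 .$$
We denote its smallest eigenvalue by $\lambda_{\min}$.

If the loss were exactly quadratic, gradient flow from $\theta^\star+\Delta(0)$ would have displacement $e^{-Ht}\Delta(0)$ and learning curve
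$$\mathcal L_H(t)=\tfrac12\,\Delta(0)^THe^{-2Ht}\Delta(0). \tag{4}$$
Couto et al. study the average of (4) over Gaussian $\Delta(0)$.

## 3 The Hessian of a Deep Network

Let $\bar\delta^l=\mathbb E_x\delta^l$, computed at the teacher. Define
$$[\Delta]^2=|\alpha|^2+\sum_u(a_u^\star)^2|\Delta_{L,u}|^2+\frac1N\sum_{l<L}|\Delta_l|^2,\qquad \|\Delta\|_K^2=[\Delta]^2+\sum_{l=1}^L|\Delta_l^T\bar\delta^l|^2 .$$
The second form has no cross terms between layers. Each of its blocks is a Kronecker product, as in the approximation of Martens and Grosse (2015).

**Theorem 1.** *For every $\Delta$,*
$$\frac{c}{\log^3N}\,\|\Delta\|_K^2\le Q(\Delta)\le C\log^2N\,\|\Delta\|_K^2 .$$
*Moreover, with $a_{\min}=\min_u|a_u^\star|$,*
$$\frac{c\,a_{\min}^2}{\log N}\le\lambda_{\min}\le C\,a_{\min}^2 .$$

The lower bound says that changes in different layers cannot cancel, beyond a logarithmic factor. This is false for linear networks, where a change in one layer can be undone exactly by the next.

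The proof moves the input along the gradient of one pre-activation in the last hidden layer. That neuron responds on a scale of order one, while the others vary much more slowly. High derivatives along this line therefore isolate the neuron. Its pre-activation is itself the output of a network with one layer fewer, so the argument can be repeated down to the input. Interpolation then converts the bound on high derivatives of $J\Delta$ into a bound on $J\Delta$. Details are in Appendices B and C.

### 3.1 Number of Effective Parameters

By Theorem 1, the Hessian has full rank at every depth. For wide networks, this proves and quantifies the observation of Couto et al. about the error function.

The parameters act on very different scales. On the subspace where $\alpha=0$ and all $\Delta_l^T\bar\delta^l=0$, the theorem gives $Q(\Delta)\le CN^{-1}\log^3N\,|\Delta|^2$. Hence at most $N_0+\dots+N_L$ eigenvalues exceed $CN^{-1}\log^3N$.

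At the lower end, up to a factor $O(\log N)$:

- for output weights $\pm N_L^{-1/2}$, $\lambda_{\min}$ is of order $N^{-1}$;
- for Gaussian output weights, $a_{\min}$ is of order $N^{-3/2}$ in probability, so $\lambda_{\min}$ is of order $N^{-3}$.

Neither exponent depends on the depth.

## 4 The Loss Around the Optimal Point

Although $\lambda_{\min}$ is polynomially small, the quadratic region is not. The reason is that the nonlinear terms are small in the same directions as the Hessian.

**Theorem 2.** *There is a constant $C_0$ such that the following holds with $\rho_N=(\log N)^{-C_0}$. Let $0<\varepsilon\le1$ and $\theta=\theta^\star+\Delta$, where $\|\Delta\|_{\rm op}\le\varepsilon\rho_N$ and the student's output weights are arbitrary. Then*
$$\big|2\mathcal L(\theta)-Q(\Delta)\big|\le\frac\varepsilon4\,Q(\Delta),\qquad \big|\nabla\mathcal L(\theta)\cdot\Delta-Q(\Delta)\big|\le\frac\varepsilon4\,Q(\Delta).$$
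*In particular, the teacher is the only critical point with $\|\Delta\|_{\rm op}\le\rho_N$.*

The proof is in Appendix D.

The radius is optimal up to the logarithms. Reverse the signs of the incoming and outgoing weights of one neuron in the last hidden layer. Since $g$ is odd, this gives another global minimum. Its distance from the teacher tends to $2$ in probability, both in Euclidean and in operator norm.

The operator norm makes the region much larger than a Euclidean ball. Independent $\mathcal N(0,\sigma^2/N)$ noise changes a typical weight by a fraction of order $\sigma$. It has Euclidean norm of order $\sigma\sqrt N$, but operator norm only $O(\sigma)$. Theorem 2 therefore covers such noise up to $\sigma=c\rho_N$.

## 5 Learning Dynamics

An operator-norm ball need not be invariant under gradient descent. For the larger perturbations we therefore confine the student to the convex set
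$$\mathcal C(\rho)=\big\{\theta:\ \|W_l-W_l(0)\|_{\rm op}\le\rho/2\text{ for all }l,\ \ |a|\le3\big\}.$$
This set is defined from the initialization, without knowledge of the teacher. Projecting onto it clips the singular values of each $W_l-W_l(0)$ and rescales $a$ if necessary. Both theorems below are proved in Appendix E.

### 5.1 Gradient Flow

**Theorem 3.** *Let $0<\varepsilon\le1$ and $\Delta(t)=\theta(t)-\theta^\star$. Consider either of these situations.*

1. *$|\Delta(0)|\le\varepsilon\rho_N$, and $\theta(t)$ follows the ordinary gradient flow of $\mathcal L$.*
2. *$\Delta(0)$ is independent of the teacher and has independent $\mathcal N(0,\sigma^2/N)$ entries with $\sigma\le c\,\varepsilon\rho_N$. The student follows gradient flow projected onto $\mathcal C(\varepsilon\rho_N)$.*

*Then the following hold, in the second case with probability tending to one over the noise. For all $t\ge0$,*
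$$|\Delta(t)|\le e^{-(1-\varepsilon/4)\lambda_{\min}t}\,|\Delta(0)|,\qquad\big|\Delta(t)-e^{-Ht}\Delta(0)\big|\le C\sqrt\varepsilon\,|\Delta(0)|,$$
*and the learning curve satisfies*
$$\int_0^\infty\big|\mathcal L(\theta(t))-\mathcal L_H(t)\big|\,dt\le C\sqrt\varepsilon\int_0^\infty\mathcal L_H(t)\,dt .$$

In the second case the student can start at Euclidean distance $\sqrt N/\operatorname{polylog}N$ from the teacher, although other global minima lie within distance $3$ of the teacher. It still converges to $\theta^\star$ itself.

### 5.2 Stochastic Gradient Descent

At each step we draw $B$ fresh Gaussian inputs, label them with the teacher, and take a step of size $\eta$ along the negative gradient of the batch loss. Let $\Delta(k)=\theta(k)-\theta^\star$. Expectations below are over the batches.

**Theorem 4.** *Let $0<\eta\le c\min(1,B/N)$.*

1. *Suppose $|\Delta(0)|\le\rho_N$, and use no projection. The event $\mathcal E$ that $|\Delta(k)|\le\rho_N$ for all $k$ has probability at least $1-|\Delta(0)|^2/\rho_N^2$, and*
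$$\mathbb E\big[|\Delta(k)|^2\mathbf 1_{\mathcal E}\big]\le(1-\eta\lambda_{\min})^k|\Delta(0)|^2 .$$
2. *Suppose $\|\Delta(0)\|_{\rm op}\le\rho_N/2$ and $|a(0)|\le3$, and project onto $\mathcal C(\rho_N)$ after each step. Then*
$$\mathbb E|\Delta(k)|^2\le(1-\eta\lambda_{\min})^k|\Delta(0)|^2,\qquad\sum_{k\ge0}\mathbb E\,\mathcal L(\theta(k))\le\frac{|\Delta(0)|^2}{\eta}.$$

Take $B=1$ and $\eta=c/N$ in the second case, where $|\Delta(0)|^2\le CN$, and let $0<\tau<1$. For output weights $\pm N_L^{-1/2}$, Theorem 1 gives $\mathbb E|\Delta(k)|^2\le\tau$ after
$$k=O\big(N^2\log N\,\log(N/\tau)\big)$$
samples. Up to the logarithms, this is the number of parameters. For every admissible output layer, including a Gaussian one, the expected loss averaged over the iterates falls below $\tau$ after $O(N^2/\tau)$ samples.

## 6 Conclusion and Future Work

For wide random teachers of fixed depth with error function or $\tanh$ activations, every parameter is effective, and the slowest rate is set by the smallest output weight up to a logarithm. The Hessian describes the loss up to a distance that is within logarithmic factors of the distance to another global minimum.

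Several questions remain open. We have not shown that the projection can be removed for the larger perturbations, or that $\rho_N$ can be replaced by a constant. Our constants come partly from a compactness argument. The theorems are therefore asymptotic, and say nothing about depth growing with width. Finally, oddness and the absence of biases keep every pre-activation centred. Networks with biases, ReLU networks and overparameterized students need further ideas.

## References

- S. Amari, R. Karakida, M. Oizumi. Fisher information and natural gradient learning of random deep networks. AISTATS, 2019. arXiv:1808.07172.
- L. Benigni, E. Paquette. Eigenvalue distribution of the neural tangent kernel in the quadratic scaling. arXiv:2508.20036, 2025.
- H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
- C. Couto, J. Mourão, M. Figueiredo, P. Ribeiro. A teacher-student perspective on the dynamics of learning near the optimal point. arXiv:2512.15606, 2025.
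- S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
- C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10, 1994.
- C. Fiedler, M. Fornasier, T. Klock, M. Rauchensteiner. Stable recovery of entangled weights: towards robust identification of deep neural networks from minimal samples. *Applied and Computational Harmonic Analysis* 62, 2023.
- K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks* 9, 1996.
- M. Hanke, A. Neubauer, O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numerische Mathematik* 72, 1995.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- R. Karakida, S. Akaho, S. Amari. Universal statistics of Fisher information in deep neural networks: mean field approach. AISTATS, 2019.
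- M. Kühn, B. Rosenow. Explaining near-zero Hessian eigenvalues through approximate symmetries in neural networks. arXiv:2607.07845, 2026.
- C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
- J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.
- J. Pennington, P. Worah. The spectrum of the Fisher information matrix of a single-hidden-layer neural network. NeurIPS, 2018.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.
- Y. S. Tan, R. Vershynin. Phase retrieval via randomized Kaczmarz: theoretical guarantees. *Information and Inference* 8, 2019.
- V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics* 376, 2021.
- X. Zhang, Y. Yu, L. Wang, Q. Gu. Learning one-hidden-layer ReLU networks via gradient descent. AISTATS, 2019.
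- K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.
- M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.

## Appendix A. Gaussian Inputs and Random Teachers

In Appendices A–C, all network quantities are the teacher's, and we omit the star.

### A.1 Two Gaussian inequalities

The symbol $D$ denotes differentiation in $x$. For a map $Y$ with values in $\mathbb R^{n}$, we regard $D^mY$ as an $n\times N_0^m$ matrix. By Cauchy's estimates, every derivative of $g$ of positive order is bounded on a smaller strip, which we fix.

The Gaussian Poincaré inequality in $L^p$ (Pisier, 1986) states that, for smooth $Y$ and $p\ge2$,
$$\big\|\,|Y-\mathbb E_xY|\,\big\|_{L^p}\le C\sqrt p\,\big\|\,|DY|\,\big\|_{L^p}, \tag{5}$$
with an absolute constant. For any weights, $z^l$, $h^l$, $f_\theta$ and their parameter derivatives are odd in $x$. They therefore have mean zero.

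For a scalar function $G$, put
$$|G|_m^2=\sum_{i=0}^m|D^iG|^2,\qquad\|G\|_{(m)}^2=\mathbb E_x|G|_m^2 .$$
If $G_k$ is the Hermite component of $G$ of degree $k$, then
$$\mathbb E_x|D^iG|^2=\sum_kk(k-1)\cdots(k-i+1)\|G_k\|_{L^2}^2.$$
Thus $\|G\|_{(m)}^2$ is comparable to $\sum_k(1+k)^m\|G_k\|^2_{L^2}$, with constants depending only on $m$. Hölder's inequality gives
$$\|G\|_{(m)}^3\le C_m\|G\|_{L^2}^2\,\|G\|_{(3m)}. \tag{6}$$

### A.2 Regular teachers

Define path weights by
$$\pi_u^L=a_u^2,\qquad\pi_v^l=\sum_u\pi_u^{l+1}(W_{l+1})_{uv}^2\quad(1\le l<L).$$
We call the teacher *regular* if the following hold.

- **(R1)** $\|W_l\|_{\rm op}\le C$ for all $l$.
- **(R2)** $\pi_v^l\ge c/N$ for all $v$ and all $l<L$.
- **(R3)** The function $\beta(x)=\max_{1\le l\le L}|b^l(x)|_\infty$ satisfies $\|\beta\|_{L^p}\le C(p+\log N)/\sqrt N$ for all $p\ge2$.
- **(R4)** There is a set $\Omega$ of inputs, of probability at least $3/4$, on which $|x|\le2\sqrt{N_0}$ and
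$$|\nabla z_u^l|\ge c,\qquad|\nabla z_u^l\cdot\nabla z_v^k|\le N^{-3/8}\quad\text{for all }(l,u)\ne(k,v).$$

The proofs of the theorems use only these properties, the assumptions on $a$, and that $N$ is large.

**Lemma 5.** *The teacher is regular with probability tending to one.*

*Proof.* Condition on $a$. Property (R1) is the standard norm bound for Gaussian matrices, and fails with probability at most $Ce^{-cN}$.

*(R2).* For independent non-negative variables $X_u$ with sum $X$,
$$\mathbb P(X\le\mathbb EX/2)\le\exp\Big(-\frac{(\mathbb EX)^2}{8\sum_u\mathbb EX_u^2}\Big).$$
With $X_u=a_u^2(W_L)_{uv}^2$, this gives $\pi_v^{L-1}\ge c/N$ except with probability $e^{-cN/\log N}$. The same inequality shows that each column of each $W_l$ has norm at least $c$, except with probability $e^{-cN}$. A union bound and the recursion for $\pi$ give (R2).

*(R3).* Write $W_L=\Sigma\widetilde W_L$, where $\Sigma$ is a diagonal matrix of independent random signs and $\widetilde W_L$ is Gaussian. Condition on $W_1,\dots,W_{L-1},\widetilde W_L$ and assume (R1). Since $g'$ is even,
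$$b^{L-1}=\widetilde W_L^T\operatorname{diag}\big(g'(\widetilde W_Lh^{L-1})\big)\Sigma a .$$
So for fixed $x$ and $l<L$, each $b_v^l$ is a sum of independent signs whose coefficient vector has norm at most $C|a|_\infty$. For integers $p\ge\log N$, Khintchine's inequality gives
$$(\mathbb E_{\Sigma,x}\beta^p)^{1/p}\le C\sqrt p\,|a|_\infty\le Cp/\sqrt N.$$
By Markov's inequality, $\|\beta\|_{L^p}$ exceeds $e$ times this bound with probability at most $e^{-p}$. Sum over these $p$, and use monotonicity of $L^p$ norms for the other exponents.

*(R4).* Let $x$ be random too. We show that the required inequalities hold outside an event of joint probability $Ce^{-cN^{1/4}}$. Fubini's theorem and Markov's inequality then give (R4).

We first prove, by induction on $l$, that $|h^l|^2\ge cN$, $|Dh^l|^2\ge cN$ and $|\nabla z_u^l|\ge c$. For $l=0$ only the first two are needed. They hold because $Dh^0=I$ and $|x|$ concentrates around $\sqrt{N_0}$.

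Condition on $x$ and the layers below $l$, and let $w_u$ be row $u$ of $W_l$. The vector $\nabla z_u^l=(Dh^{l-1})^Tw_u$ is Gaussian, with mean squared norm at least $c$ and covariance of norm at most $C/N$. By Gaussian concentration, its norm is at least a positive constant, except with probability $e^{-cN}$.

The $z_u^l$ are independent centred Gaussians, with a common variance in a fixed compact subinterval of $(0,\infty)$. Both $g$ and $g'$ have isolated zeros. By Hoeffding's inequality, a positive fraction of the neurons therefore have $|g(z_u^l)|\ge c$ and $|g'(z_u^l)|\ge c$, except with probability $e^{-cN}$. This completes the induction.

Finally, let $k\le l$ and $(k,v)\ne(l,u)$. Then
$$\nabla z_u^l\cdot\nabla z_v^k=w_u\cdot\big(Dh^{l-1}\nabla z_v^k\big).$$
The vector in parentheses is independent of $w_u$, and has norm at most $C$ under (R1). The Gaussian tail bound and a union bound over the pairs finish the proof. ∎

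## Appendix B. Upper Bounds on Input Derivatives

**Lemma 6.** *If all hidden matrices have operator norm at most $C$, then $\|D^m[\phi(z^l)]\|_{\rm op}\le C_m$ for all $x$, all $m\ge1$ and $\phi\in\{\mathrm{id},g,g'\}$. In particular, each row has norm at most $C_m$.*

*Proof.* The claim is clear for $z^1=W_1x$. Suppose it holds for $z^l$. By the chain rule, row $u$ of $D^m[\phi(z^l)]$ is a sum of boundedly many terms
$$\phi^{(j)}(z_u^l)\,D^{m_1}z_u^l\otimes\dots\otimes D^{m_j}z_u^l,\qquad j,m_1,\dots,m_j\ge1,$$
up to permutations of the indices. The Gram matrix of such row-wise tensor products is the entrywise product of the Gram matrices of the factors. Since $\|A\odot A'\|_{\rm op}\le\|A\|_{\rm op}\|A'\|_{\rm op}$, the claim holds for $\phi(z^l)$. It then holds for $z^{l+1}=W_{l+1}g(z^l)$. ∎

Together with (5), this gives, for any fixed matrix $A$,
$$\big\|\,|Ah^l|\,\big\|_{L^p}\le C\sqrt p\,|A|. \tag{7}$$

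Fix $\Delta$ and set
$$F=J\Delta,\qquad\gamma_{l-1}=\Delta_l^T\bar\delta^l,\qquad\Gamma=\sum_{l=0}^{L-1}\gamma_l\cdot h^l .$$
With $\gamma=(\gamma_0,\dots,\gamma_{L-1})$, we have $\|\Delta\|_K^2=[\Delta]^2+|\gamma|^2$.

**Lemma 7.** *For every $m\ge0$,*
$$\|\Gamma\|_{(m)}\le C_m|\gamma|,\qquad\|F-\Gamma\|_{(m)}\le C_m\log N\,[\Delta].$$

*Proof.* Both functions are odd, so by (5) it suffices to bound derivatives of order $m\ge1$. The bound for $\Gamma$ follows from Lemma 6.

For a vector $y$, write $y\cdot D^mY=\sum_uy_uD^mY_u$. Leibniz's rule and (2) give
$$b^l\cdot D^m\dot h^l=(\Delta_l^T\delta^l)\cdot D^mh^{l-1}+b^{l-1}\cdot D^m\dot h^{l-1}+R_l .$$
Here $R_l$ is a sum of boundedly many terms $\sum_uD^{m-i}[g'(z_u^l)]\otimes b_u^lD^i\dot z_u^l$ with $i<m$, up to permutations of the indices. Each term is a product of two matrices, so Lemma 6 gives
$$|R_l|\le C_m\sum_{i<m}\big|\operatorname{diag}(b^l)D^i\dot z^l\big|.$$
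Summing over the layers and using Lemma 6 again,
$$|D^m(F-\Gamma)|\le C_m\Big(|\alpha|+\sum_l\big|\Delta_l^T(\delta^l-\bar\delta^l)\big|+\sum_l\sum_{i<m}\big|\operatorname{diag}(b^l)D^i\dot z^l\big|\Big). \tag{8}$$

Differentiating (1) gives $\|D\delta^l\|_{\rm op}\le C\beta$, so $|\Delta_l^TD\delta^l|\le C\beta|\Delta_l|$. We use this for $l<L$. For $l=L$ we use $|\Delta_L^TD\delta^L|\le C|\operatorname{diag}(a)\Delta_L|$. By (5) and (R3),
$$\big\|\,|\Delta_l^T(\delta^l-\bar\delta^l)|\,\big\|_{L^p}\le C\sqrt p\,(p+\log N)\,[\Delta]. \tag{9}$$

Next, (2) and Lemma 6 give by induction
$$|D^i\dot z^l|+|D^i\dot h^l|\le C_i\sum_{k\le l}\big(|\Delta_k|+|\Delta_kh^{k-1}|\big).$$
For $l<L$, the right side has $L^4$ norm at most $C_i\sqrt N[\Delta]$, by (7). By (R3), the last terms of (8) with $l<L$ thus have $L^2$ norm at most $C_m\log N\,[\Delta]$. The same bound for $l=L$ follows from
$$\operatorname{diag}(a)\dot z^L=(\operatorname{diag}(a)\Delta_L)h^{L-1}+\operatorname{diag}(a)W_L\dot h^{L-1}.\qquad∎$$

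## Appendix C. The Lower Bound on the Hessian

By (5) and Lemma 6, $\mathbb E_x(z_u^l)^2\le C$. Fix a constant $R$ such that $\mathbb P_x(|z_u^l|>R)\le1/(4L)$ for every neuron, and let $\chi_u^l$ be the indicator of $|z_u^l|\le R$. By a union bound, any product $\chi$ of at most $L$ such indicators satisfies
$$\mathbb E_x[\mathbf 1_\Omega\,\chi]\ge\tfrac12. \tag{10}$$
In this appendix, constants may also depend on the derivative orders. These are eventually fixed in terms of $L,\kappa,g$.

### C.1 A single neuron

**Lemma 8.** *For every $q\ge1$ there are $q'\ge q$ and $c>0$ with the following property. Let $|z|\le R$. Let $\zeta(t)$ be a smooth function whose derivatives of orders $0,\dots,q'$ at $t=0$ are within $c$ of those of $z+t$. Then, for every number $\xi$ and every polynomial $P$ of degree less than $q$,*
$$\sum_{k=q}^{q'}\Big|\partial_t^k\big[\xi g(\zeta(t))+P(t)g'(\zeta(t))\big]_{t=0}\Big|^2\ge c\Big(\xi^2+\sum_{k<q}P^{(k)}(0)^2\Big).$$

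*Proof.* First take $\zeta(t)=z+t$. If all derivatives of order at least $q$ vanish, the analytic function in brackets is a polynomial. Non-degeneracy then gives $\xi=0$ and $P=0$. The pairs $(\xi,P)$ form a finite-dimensional space, so finitely many of these derivatives already define an injective linear map.

Injectivity persists for nearby $z$. By compactness of $[-R,R]$, one $q'$ works for all $z$, with a uniform lower bound on the smallest singular value. The matrix of the map depends continuously on the first $q'$ derivatives of $\zeta$ and on $\zeta(0)$. The bound therefore survives a uniformly small perturbation. ∎

Applying the lemma entrywise extends it to tensor-valued $P$, with the same constants.

### C.2 A single layer

**Lemma 9.** *For every $m\ge0$ there is $m'$ with the following property. Let $1\le l\le L$, let $\xi_0,\dots,\xi_l,w$ be arbitrary vectors, and put*
$$G=\sum_{k=0}^l\xi_k\cdot h^k+w\cdot\dot h^l,\qquad S=\sum_k|\xi_k|+|w|\,|\Delta| .$$
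*Then, at every $x\in\Omega$,*
$$\sum_u\chi_u^l\big(\xi_{l,u}^2+w_u^2\,|\dot z_u^l|_m^2\big)\le C|G|_{m'}^2+CN^{-9}S^2 .$$

*Proof.* Fix $x\in\Omega$ and a neuron $u$ of layer $l$ with $\chi_u^l(x)=1$. Put
$$n=\frac{\nabla z_u^l(x)}{|\nabla z_u^l(x)|^2},\qquad s^k=Dz^k(x)\,n .$$
By (R4), $|n|\le C$ and $s_u^l=1$, and every other entry of $s^1,\dots,s^l$ is $O(N^{-3/8})$. In particular, $|s^k\odot s^k|\le CN^{-1/4}$ for $k<l$. The contribution of the chosen neuron to $G$ is
$$G_u=\xi_{l,u}\,g(z_u^l)+w_u\,g'(z_u^l)\,\dot z_u^l .$$

*Step 1: everything else varies slowly along $n$.* Let $c_1$ be a small constant. Consider complex $t$ and $y\in\mathbb C^{N_0}$ with $|t|\le c_1N^{1/8}$ and $|y|\le c_1$. We claim that, for $k\le l$, the map $z^k(x+tn+y)$ is holomorphic in $(t,y)$ and
$$z^k(x+tn+y)=z^k(x)+ts^k+e^k,\qquad|e^k|\le C\big(|y|+N^{-1/4}|t|^2\big). \tag{11}$$

For $k=1$ we have $e^1=W_1y$. Suppose (11) holds for some $k<l$, and let $d=ts^k+e^k$. Then $|d|_\infty\le Cc_1$, so all pre-activations of layer $k$ stay in the strip if $c_1$ is small. Taylor's formula gives
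$$|e^{k+1}|\le C\big(|e^k|+|d\odot d|\big)\le C\big(|e^k|+N^{-1/4}|t|^2+|e^k|^2\big).$$
Since $|e^k|\le1$ for small $c_1$, this proves (11).

In layer $l$, all pre-activations other than $z_u^l$ also stay in the strip. By (2), $\dot z_u^l$ involves only activations of lower layers. So both $w_u\dot z_u^l$ and $G-G_u$ are holomorphic on this domain. They are bounded there by $C\sqrt N\,S$, because $|g(\zeta)|\le C|\zeta|$ on the strip and $|x+tn+y|\le C\sqrt N$.

Let $Y$ be either function, and let $\partial_t$ denote differentiation along the fixed vector $n$, evaluated at $x$. Apply Cauchy's estimates to each of the $N_0^i$ entries of $D^iY$. This gives
$$|\partial_t^kD^iY|\le C_{i,k}\,N^{(i+1)/2-k/8}S.$$
Set $q=4m+44$ and take $q'$ from Lemma 8. Then
$$|\partial_t^kD^iY|\le CN^{-5}S\qquad(i\le m,\ q\le k\le q'). \tag{12}$$

*Step 2: isolating the neuron.* By (11) and Cauchy's estimates on $|t|\le1$, the derivatives of $\zeta(t)=z_u^l(x+tn)$ at $0$ are within $CN^{-1/4}$ of those of $z_u^l(x)+t$. So Lemma 8 applies for large $N$. Define
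$$A_i=\sum_{k<q}|w_u\,\partial_t^kD^i\dot z_u^l|,\qquad V_u=\sum_{i\le m}\sum_{k=q}^{q'}|\partial_t^kD^iG| .$$

Apply Lemma 8 with $\xi=\xi_{l,u}$, taking for $P$ the Taylor polynomial of degree $q-1$ of $w_u\dot z_u^l(x+tn)$. Estimate (12) controls both the omitted Taylor coefficients and the contribution of $G-G_u$. Hence
$$|\xi_{l,u}|+A_0\le C(V_u+N^{-5}S).$$

For $1\le i\le m$, Leibniz's rule writes $D^iG_u$ as $g'(z_u^l)\,w_uD^i\dot z_u^l$ plus terms of the forms
$$\xi_{l,u}D^i[g(z_u^l)]\qquad\text{and}\qquad D^{i-j}[g'(z_u^l)]\otimes w_uD^j\dot z_u^l\quad(j<i).$$
By Lemma 6 and (12), the $t$-derivatives of these additional terms, up to order $q'$, are at most $C(|\xi_{l,u}|+\sum_{j<i}A_j+N^{-5}S)$. Now apply Lemma 8 with $\xi=0$, taking for $P$ the Taylor polynomial of $w_uD^i\dot z_u^l(x+tn)$. This gives
$$A_i\le C\Big(V_u+|\xi_{l,u}|+\sum_{j<i}A_j+N^{-5}S\Big).$$
By induction on $i$,
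$$\xi_{l,u}^2+w_u^2|\dot z_u^l|_m^2\le C\big(V_u^2+N^{-10}S^2\big). \tag{13}$$

*Step 3: summing over neurons.* Since $k\ge1$ and $|n|\le C$, we have $|\partial_t^kD^iG|\le C|D^{i+k}G\cdot\nabla z_u^l|$, where one index is contracted. For any tensor $T$,
$$\sum_u|T\cdot\nabla z_u^l|^2\le\|Dz^l\|_{\rm op}^2|T|^2\le C|T|^2 .$$
Thus $\sum_u\chi_u^lV_u^2\le C|G|_{m+q'}^2$. Summing (13) proves the lemma with $m'=m+q'$. ∎

### C.3 All layers

**Proposition 10.** *There is a constant $M$ such that, for every $\Delta$,*
$$[\Delta]\le C\|F\|_{(M)},\qquad|\gamma|\le C\|\Gamma\|_{(M)} .$$

*Proof.* Let $m_1=1$, and let $m_{l+1}$ be the order $m'$ that Lemma 9 assigns to $m_l$. Define functions of $x$ by
$$\omega_u^L=\chi_u^La_u^2,\qquad\omega_v^l=\chi_v^l\sum_u\omega_u^{l+1}(W_{l+1})_{uv}^2,\qquad T_l=\sum_u\omega_u^l\,|\dot z_u^l|_{m_l}^2 .$$
By (R1), $\sum_u\omega_u^l\le\sum_u\pi_u^l\le C$.

Let $x\in\Omega$. Lemma 9, applied to $F=\alpha\cdot h^L+a\cdot\dot h^L$, gives
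$$\sum_u\chi_u^L\alpha_u^2+T_L\le C|F|_{m_{L+1}}^2+CN^{-9}|\Delta|^2 .$$

For $1\le l<L$, apply the lemma to $\dot z_u^{l+1}=\Delta_{l+1,u}\cdot h^l+W_{l+1,u}\cdot\dot h^l$. Multiply by $\omega_u^{l+1}$ and sum over $u$ to obtain
$$\sum_{u,v}\omega_u^{l+1}\chi_v^l\,(\Delta_{l+1})_{uv}^2+T_l\le CT_{l+1}+CN^{-9}|\Delta|^2 .$$
Finally, $\nabla\dot z_u^1=\Delta_{1,u}$, so $T_1\ge\sum_u\omega_u^1|\Delta_{1,u}|^2$.

Chain these inequalities and integrate over $\Omega$. Expanding $\omega_u^l$ as a sum over paths and using (10), we find that each $(\Delta_l)_{uv}^2$ receives weight at least $\pi_u^l/2$. Therefore
$$|\alpha|^2+\sum_{l,u}\pi_u^l|\Delta_{l,u}|^2\le C\|F\|_{(m_{L+1})}^2+CN^{-9}|\Delta|^2 .$$
By (R2), the left side is at least $c[\Delta]^2$. Since $|a_u|\ge N^{-2}$, we also have $[\Delta]^2\ge N^{-4}|\Delta|^2$. The error term can thus be absorbed, which proves the first bound.

For the second, let $\Gamma_l=\sum_{k\le l}\gamma_k\cdot h^k$. Apply Lemma 9 with $w=0$ and $m=0$, and integrate using (10). For $M$ large enough and $l\ge1$,
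$$|\gamma_l|\le C\|\Gamma_l\|_{(M)}+CN^{-4}|\gamma| .$$
Also $\|\Gamma_{l-1}\|_{(M)}\le\|\Gamma_l\|_{(M)}+C|\gamma_l|$ and $|\gamma_0|=\|\Gamma_0\|_{L^2}$. Descending from $l=L-1$ and absorbing the error finishes the proof. ∎

### C.4 Proof of Theorem 1

The upper bound on $Q$ is Lemma 7 with $m=0$.

For the lower bound, Proposition 10 and Lemma 7 give
$$|\gamma|\le C\big(\|F\|_{(M)}+\log N\,[\Delta]\big)\le C\log N\,\|F\|_{(M)} .$$
Applying Lemma 7 at order $3M$,
$$\|F\|_{(3M)}\le C\big(|\gamma|+\log N\,[\Delta]\big)\le C\log N\,\|F\|_{(M)} .$$
Inserting this in (6) yields $\|F\|_{(M)}^2\le C\log N\,\|F\|_{L^2}^2$. Since $Q(\Delta)=\|F\|_{L^2}^2$, we conclude that
$$[\Delta]^2\le C\log N\;Q(\Delta),\qquad|\gamma|^2\le C\log^3N\;Q(\Delta).$$
This proves the comparison with $\|\Delta\|_K^2$.

Because $a_{\min}^2\le4/N_L$, we have $[\Delta]^2\ge c\,a_{\min}^2|\Delta|^2$. This gives the lower bound on $\lambda_{\min}$.

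For the upper bound, choose $u$ with $|a_u|=a_{\min}$ and perturb only row $u$ of $W_L$, by a unit vector $y$. Then $F=a_ug'(z_u^L)\,y\cdot h^{L-1}$, and (7) gives $Q\le Ca_{\min}^2$. ∎

## Appendix D. The Nonlinear Terms

**Proposition 11.** *Let $\Delta$ and $E$ be displacements with $\|\Delta\|_{\rm op},\|E\|_{\rm op}\le\rho\le1$, and let $\theta=\theta^\star+\Delta$. Then*
$$\|J_\theta E-JE\|_{L^2}\le\rho\,(\log N)^C\big(\|J\Delta\|_{L^2}+\|JE\|_{L^2}\big), \tag{14}$$
$$\big\|\,|\nabla_x(f_\theta-f_{\theta^\star})|\,\big\|_{L^2}\le(\log N)^C\|J\Delta\|_{L^2}. \tag{15}$$

*Proof.* For a function $X\ge0$ of the input, write $X\lesssim A$ if $\|X\|_{L^p}\le(p+\log N)^CA$ for all $p\ge2$. By Hölder's inequality, such bounds can be multiplied. For an odd map $Y$ with $O(N)$ coordinates,
$$\|DY\|_{\rm op}\lesssim A\quad\Longrightarrow\quad|Y|_\infty\lesssim A. \tag{16}$$
To see this, apply (5) to each coordinate with exponent $p+\log N$.

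Unstarred quantities now belong to the student $\theta$, and dots denote derivatives at $\theta$ in the direction $E$. The student's hidden matrices have bounded operator norm, so Lemma 6 and (7) apply to it. Put $T=\|\Delta\|_K+\|E\|_K$. In this proof, products of vectors are entrywise.

*Step 1: the forward pass.* In addition to (2), with $E$ in place of $\Delta$, we have
$$\ddot z^l=2E_l\dot h^{l-1}+W_l\ddot h^{l-1},\qquad\ddot h^l=g''(z^l)(\dot z^l)^2+g'(z^l)\ddot z^l .$$
Differentiate these recursions in $x$. The norms $\|D\dot z^l\|_{\rm op}$ and $\|D\ddot z^l\|_{\rm op}$ are then bounded in terms of $\rho$ and the four quantities in (17) for layer $l-1$. Every term contains $\rho$ or one of these quantities as a factor. Using (16) at each layer, induction gives
$$\|D\dot z^l\|_{\rm op},\quad|\dot z^l|_\infty,\quad\|D\ddot z^l\|_{\rm op},\quad|\ddot z^l|_\infty\ \lesssim\ \rho. \tag{17}$$

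By (2) and (7), $|\dot z^l|\lesssim\sqrt N[E]$ for $l<L$. The recursion for $\ddot z^l$ involves $\dot z^k$ only for $k<l$. Together with (17), it gives $|\ddot z^l|\lesssim\rho\sqrt N[E]$ for all $l\le L$. By (R3), we conclude that for all $l\le L$,
$$|b^{\star l}\,\dot z^l|\lesssim[E],\qquad|b^{\star l}\,\ddot z^l|\lesssim\rho\,[E]. \tag{18}$$
For the first bound with $l=L$, we also applied (7) to the matrix $\operatorname{diag}(a^\star)E_L$.

*Step 2: the student's backpropagated vectors.* Apply the first bound of (18) at $\theta^\star+s\Delta$ in the direction $\Delta$, and integrate over $s\in[0,1]$. This gives $|b^{\star l}(z^l-z^{\star l})|\lesssim T$. By (9), both $|\Delta_l^T\delta^{\star l}|$ and $|E_l^T\delta^{\star l}|$ are $\lesssim T$. We have $b^L-b^{\star L}=\alpha$ and
$$\delta^l-\delta^{\star l}=g'(z^l)(b^l-b^{\star l})+\big(g'(z^l)-g'(z^{\star l})\big)b^{\star l},$$
$$b^{l-1}-b^{\star\,l-1}=W_l^T(\delta^l-\delta^{\star l})+\Delta_l^T\delta^{\star l}.$$
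Descending through the layers yields
$$|b^l-b^{\star l}|\lesssim T,\qquad|\delta^l-\delta^{\star l}|\lesssim T. \tag{19}$$
The first bound with $l=0$, combined with Theorem 1, proves (15).

Write $b^l=b^{\star l}+(b^l-b^{\star l})$, and likewise for $\delta^l$. Then (17)–(19) give
$$|b^l\dot z^l|\lesssim T,\qquad|b^l\ddot z^l|\lesssim\rho T,\qquad|E_l^T\delta^l|\lesssim T. \tag{20}$$

*Step 3: the second derivative.* Differentiating (1) once,
$$\dot\delta^l=g'(z^l)\dot b^l+g''(z^l)\dot z^lb^l,\qquad\dot b^{l-1}=W_l^T\dot\delta^l+E_l^T\delta^l .$$
The vector $\dot b^L$ is the output component of $E$. So (20) gives $|\dot b^l|\lesssim T$ and $|\dot\delta^l|\lesssim T$.

Differentiating again, $\ddot b^L=0$ and
$$\ddot\delta^l=g'(z^l)\ddot b^l+2g''(z^l)\dot z^l\dot b^l+g'''(z^l)(\dot z^l)^2b^l+g''(z^l)\ddot z^lb^l,$$
$$\ddot b^{l-1}=W_l^T\ddot\delta^l+2E_l^T\dot\delta^l .$$
By (17) and (20), every term not containing $\ddot b^l$ or $\ddot\delta^l$ has norm $\lesssim\rho T$. Hence $|\ddot b^0|\lesssim\rho T$.

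Now $\ddot b^0$ is the input gradient of the odd function $\partial_E^2f_\theta$. By (5),
$$\|\partial_E^2f_\theta\|_{L^2}\le\rho(\log N)^CT.$$
Apply this at $\theta^\star+s\Delta$ in the directions $(\Delta\pm E)/2$. By polarization, the same bound holds for $\partial_\Delta\partial_Ef_{\theta^\star+s\Delta}$. Its integral over $s\in[0,1]$ is $J_\theta E-JE$. Bounding $T$ by Theorem 1 gives (14). ∎

**Proof of Theorem 2.** Choose $C_0$ so that the factor $\rho(\log N)^C$ in (14) is at most $\varepsilon/100$ when $\rho=\varepsilon\rho_N$. The residual is
$$r=f_\theta-f_{\theta^\star}=\int_0^1J_{\theta^\star+s\Delta}\Delta\,ds.$$
Taking $E=\Delta$ in (14), at each of the points $\theta^\star+s\Delta$, gives
$$\|r-J\Delta\|_{L^2}\le\frac\varepsilon{50}\|J\Delta\|_{L^2},\qquad\|J_\theta\Delta-J\Delta\|_{L^2}\le\frac\varepsilon{50}\|J\Delta\|_{L^2}. \tag{21}$$
Both inequalities of the theorem follow, because $2\mathcal L=\|r\|_{L^2}^2$ and $\nabla\mathcal L\cdot\Delta=\langle r,J_\theta\Delta\rangle_{L^2}$. By Theorem 1, $Q(\Delta)>0$ for $\Delta\ne0$, so there is no other critical point in the region. ∎

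## Appendix E. Convergence of the Dynamics

### E.1 Proof of Theorem 3

Put $U(t)=e^{-Ht}\Delta(0)$. We first check that
$$\|\Delta(t)\|_{\rm op}\le\varepsilon\rho_N\quad\text{and}\quad\|U(t)\|_{\rm op}\le\varepsilon\rho_N\qquad\text{for all }t\ge0. \tag{22}$$

In the first case, Theorem 2 shows that the flow points strictly inward on the sphere $|\Delta|=\varepsilon\rho_N$. Also $|U(t)|\le|\Delta(0)|$. This gives (22).

In the second case, $U(t)$ is a centred Gaussian vector with covariance at most $(\sigma^2/N)I$. Take a union bound over $1/4$-nets of the unit spheres. For fixed $t$, each layer of $U(t)$, including the output layer, then has operator norm at most $C\sigma$, except with probability $e^{-N}$. Apply this on a grid of spacing $1/N$ in $[0,N^6]$. At $t=0$ it gives $|\Delta(0)|\le C\sigma\sqrt N$.

By (3) and (7), $\|H\|_{\rm op}\le C$, which extends the bound to times between grid points. By Theorem 1, $\lambda_{\min}\ge N^{-5}$, which extends it to $t\ge N^6$. For small enough $c$, every layer of $U(t)$ thus has operator norm at most $\varepsilon\rho_N/4$ at all times. It follows that $\mathcal C=\mathcal C(\varepsilon\rho_N)$ contains $\theta^\star$ and every $\theta^\star+U(t)$, and that (22) holds.

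The projected flow is $d\theta/dt=-\nabla\mathcal L(\theta)-\nu$, where $\nu$ lies in the outward normal cone of $\mathcal C$ at $\theta$. It has a unique absolutely continuous solution, since $\mathcal C$ is compact and convex and $\nabla\mathcal L$ is Lipschitz on it (Brézis, 1973). We have $\nu\cdot(\theta-\theta')\ge0$ for all $\theta'\in\mathcal C$. So $\nu$ can be dropped in the two differential inequalities below.

In both cases, Theorem 2 gives
$$\frac12\frac d{dt}|\Delta|^2\le-(1-\varepsilon/4)\,Q(\Delta).$$
This proves the exponential bound. It also gives $\int_0^\infty Q(\Delta)\,dt\le|\Delta(0)|^2$.

Since $H$ is positive definite, $\int_0^\infty Q(U)\,dt=|\Delta(0)|^2/2$. Hence $S(t)=\|J\Delta\|_{L^2}+\|JU\|_{L^2}$ satisfies $\int_0^\infty S^2\,dt\le3|\Delta(0)|^2$.

Let $Z=\Delta-U$. By (21), and by (14) with $E=U$,
$$\frac12\frac d{dt}|Z|^2\le-\langle r,J_\theta Z\rangle_{L^2}+\langle JU,JZ\rangle_{L^2}\le-Q(Z)+C\varepsilon S^2 .$$
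Since $Z(0)=0$, integration gives
$$\sup_t|Z(t)|^2+\int_0^\infty Q(Z)\,dt\le C\varepsilon|\Delta(0)|^2 .$$
This proves the bound on the trajectory.

Finally, $\mathcal L_H=Q(U)/2$, so Theorem 2 gives $|\mathcal L-\mathcal L_H|\le\varepsilon S^2+S\sqrt{Q(Z)}$. By the Cauchy–Schwarz inequality, the integral of this is at most $C\sqrt\varepsilon\,|\Delta(0)|^2$. Since $\int_0^\infty\mathcal L_H\,dt=|\Delta(0)|^2/4$, the proof is complete. ∎

### E.2 Proof of Theorem 4

Suppose $\|\Delta\|_{\rm op}\le\rho_N$ and $|a|\le3$. By (3) and (7), $\|J_\theta E\|_{L^2}\le C|E|$ for every $E$. Therefore
$$|\nabla\mathcal L|^2\le C\|r\|_{L^2}^2\le CQ(\Delta).$$

We also have $|\nabla_\theta f_\theta(x)|\le C|x|$. Gaussian integration by parts gives
$$\mathbb E_x\big[r^2|x|^2\big]=N_0\,\mathbb E_xr^2+2\,\mathbb E_x[r\,x\cdot\nabla r].$$
Using $2r\,x\cdot\nabla r\le\frac12r^2|x|^2+2|\nabla r|^2$, and then (15) and (21), we obtain
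$$\mathbb E_x\big[r^2|x|^2\big]\le2N_0\,\mathbb E_xr^2+4\,\mathbb E_x|\nabla r|^2\le CN\,Q(\Delta).$$

The batch gradient $\widehat\nabla$ thus has mean $\nabla\mathcal L$ and satisfies $\mathbb E|\widehat\nabla|^2\le C(1+N/B)\,Q(\Delta)$. By Theorem 2 and the choice of $\eta$,
$$\mathbb E|\Delta-\eta\widehat\nabla|^2\le|\Delta|^2-\tfrac32\eta\,Q(\Delta)+C\eta^2(1+N/B)\,Q(\Delta)\le|\Delta|^2-\eta\,Q(\Delta). \tag{23}$$

For the first statement, let $k_0$ be the first step at which $|\Delta(k)|>\rho_N$. Inequality (23) applies at all earlier steps, so $|\Delta(\min(k,k_0))|^2$ is a non-negative supermartingale. The maximal inequality gives
$$\mathbb P(k_0<\infty)\le|\Delta(0)|^2/\rho_N^2.$$
Iterating (23) with $Q(\Delta)\ge\lambda_{\min}|\Delta|^2$ gives
$$\mathbb E\big[|\Delta(k)|^2\mathbf 1_{k_0>k}\big]\le(1-\eta\lambda_{\min})^k|\Delta(0)|^2 .$$
Since $\mathcal E=\{k_0=\infty\}$, the first statement follows.

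For the second, $\mathcal C(\rho_N)$ contains $\theta^\star$, and (23) applies at each of its points. Projection onto a closed convex set containing $\theta^\star$ cannot increase the distance to $\theta^\star$. So (23) also bounds the projected step. Iterating it gives the geometric decay. Summing it over $k$, and using $\mathcal L\le Q(\Delta)$, gives the bound on the total loss. ∎
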